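\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hW}{\widehat W}
\newcommand{\hw}{\widehat w}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\title{\textit{RAPS}: Near-Optimal Highly Sparse One-Shot Pruning\\ for Deterministic Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-shot pruning compresses a large language model by solving an $\ell_0$-constrained least-squares problem in each layer. Optimization-based solvers such as ALPS improve on simple heuristics, most clearly at high sparsity, but their distance from the optimum is unknown. We study this problem for Gaussian weights and a deterministic Hessian with incoherent eigenvectors and arbitrary condition number. We introduce \textit{RAPS}, an algorithm that makes one sweep through the layer. It attains the optimal value of a ridge regression problem at a sparsity given by an explicit function of the spectrum. For power-law spectra in the high-sparsity limit, its error is within a factor $1.26$ of the exact optimum at the same sparsity, and its guarantee cannot be improved over the class of incoherent Hessians. After a suitable orthogonal change of basis, it is asymptotically optimal for every Hessian with such a spectrum. Magnitude pruning followed by exact refitting is worse by an unbounded factor.
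\end{abstract}

\section{Introduction}

Large language models (LLMs) are expensive to store and to run, and most of their parameters sit in linear layers. One-shot pruning sets many of these parameters to zero without retraining. It treats one layer at a time and looks for a sparse weight matrix whose outputs on a calibration set stay close to those of the dense matrix.

Most methods choose the support by a score \cite{han,sparsegpt,wanda}. The ALPS method of Meng, Behdin, Wang and Mazumder \cite{alps} instead alternates a ridge-type linear solve with a projection onto sparse matrices, while raising a penalty parameter. It finds better supports than its competitors, and its advantage is clearest at high sparsity. Its theory shows that the iterates converge, but does not bound the error of the limit. Two questions remain. How small can the error of a highly sparse layer be? Can an efficient method come close to that value?

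Worst-case theory gives little help. To match the best $k$-sparse vector, known algorithms use $O(\kappa k)$ nonzeros, where $\kappa$ is a condition number of the Hessian \cite{as}. The exponent of $\kappa$ is optimal under a form of the Small-Set Expansion Hypothesis \cite{lmw}. For an ill-conditioned layer, $\kappa k$ exceeds the number of weights.

In this paper we model the weights as Gaussian and keep the Hessian deterministic. We propose \textit{RAPS}\footnote{\textbf{R}idge-\textbf{A}mplified \textbf{P}runing in one \textbf{S}weep}, which uses the two operations of ALPS in a different arrangement. It starts from the ridge regression solution and visits each row once. It keeps the largest entries of the row, amplifies them, and passes the resulting error to the rows not yet visited. The amplification is chosen so that the gain from the kept entries cancels the loss from the pruned ones.

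\paragraph{Contributions.}
\begin{enumerate}
\item For every incoherent Hessian $H$, we prove an explicit trade-off between sparsity and error for \textit{RAPS} (Theorems~\ref{thm:sweep} and~\ref{thm:main}). The trade-off applies at constant sparsity and depends only on the limiting spectrum. No bound on the condition number is needed.
\item We prove lower bounds that hold for all methods, whatever their running time (Theorem~\ref{thm:lower}). For power-law spectra at high sparsity, they identify the optimal error, including its constant, for the hardest incoherent Hessians and for the best basis (Corollary~\ref{cor:power}). For low-coherence tight frames, \textit{RAPS} is asymptotically optimal on each individual frame (Corollary~\ref{cor:flat}).
\item The main tool is a central limit theorem for thresholding with error feedback through deterministic matrices. It needs only that their entries be small on average, with no rate of decay.
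\end{enumerate}

\section{Related Work}

\textbf{One-shot pruning.} Passing the error to the remaining weights goes back to Optimal Brain Surgeon \cite{obs}. SparseGPT \cite{sparsegpt} organizes this as a sweep with one factorization shared by all columns, and we use that structure. Our sweep differs in its starting point, its amplification and its allocation of nonzeros to rows. Koyuncu \cite{koyuncu} analyzes magnitude pruning of random weights.

\textbf{Guarantees for sparse least squares.} The problem is NP-hard \cite{natarajan}, and \cite{as,lmw} describe its worst-case dependence on the condition number. A determinantal sample of rows attains the ridge value at penalty $\rho$ with $\tr H(H+\rho I)^{-1}$ rows on average \cite{dkm}. This holds for every Hessian, and we use it as a subroutine. For power-law spectra and a small fraction $p$ of nonzeros, \textit{RAPS} reaches the same error with a factor of order $\log(1/p)$ fewer nonzeros.

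\textbf{Sparse approximation and rate--distortion theory.} For i.i.d.\ Gaussian dictionaries and unweighted error, greedy encoding attains the Gaussian rate--distortion function \cite{vst}; see also \cite{rv} and the replica analysis in \cite{nook}. Our dictionaries are deterministic and anisotropic. Our high-sparsity formula is the random-coding curve that Harbuzova, Ordentlich and Polyanskiy \cite{hop} obtain non-constructively for quantization. They compare that curve with reverse waterfilling, and our first lower bound adapts the waterfilling bound to real-valued coefficients.

\textbf{Universality of iterative methods.} Nonlinearities with mean-zero derivative are the basis of orthogonal approximate message passing \cite{oamp}. Universality theorems for such iterations \cite{dls,wzf}, and related results on asymptotic freeness \cite{af}, assume matrix entries of order roughly $n^{-1/2}$. We replace their moment expansions with Poincar\'e inequalities, including Chatterjee's second-order inequality \cite{chatterjee,npr}.

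\section{\textit{RAPS}: Pruning a layer in one sweep}

\subsection{Problem formulation}

Let $\hW\in\mathbb R^{n\times m}$ be the dense weights of a layer with $n$ inputs and $m$ outputs. Let $H=X^\top X+\lambda I\succeq0$ be the damped Gram matrix of its calibration inputs. Up to scaling, the problem solved by ALPS is
\begin{equation}\label{eq:problem}
\min_W\ \cL(W)=\frac1{nm}\tr\big((W-\hW)^\top H(W-\hW)\big)\quad\text{s.t.}\quad\|W\|_0\le pnm .
\end{equation}
We call $p$ the \emph{density}. Throughout, $\hW$ has i.i.d.\ $N(0,1)$ entries, $n\to\infty$, and $m=m(n)\to\infty$ at any rate. Matrices are understood as sequences indexed by $n$. We write $Z$ for a standard normal variable, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|Y\|_4^4=\sum_{ij}Y_{ij}^4$.

A sequence of possibly random $n\times n$ matrices $Y$ is \emph{bounded} if $\|Y\|$ never exceeds some constant. It is \emph{diffuse} if it is bounded and $\E\|Y\|_4^4=o(n)$. A bounded sequence whose entries tend to zero uniformly is diffuse.

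We call $H$ \emph{incoherent with spectrum $\nu$} if
\[
\varphi(H)-\Big(\int\varphi\,d\nu\Big)I\quad\text{is diffuse for every bounded continuous }\varphi .
\]
Here $\nu$ is a probability measure on $[0,\infty)$ that is not concentrated at $0$. It is necessarily the weak limit of the eigenvalue distribution. The matrix $H$ itself need not be bounded.

One example is the Gram matrix of any unit-norm tight frame with fixed redundancy and coherence tending to zero. Another, almost surely, is a matrix with Haar-distributed eigenvectors and any such limiting spectrum.

\subsection{Ridge splitting for layer-wise pruning}

Fix $\rho>0$, and set $G=H+\rho I$ and $V=G^{-1}H\hW$. Completing the square gives
\begin{equation}\label{eq:split}
nm\,\cL(W)=\Phi+\tr\big((W-V)^\top G(W-V)\big)-\rho\|W\|_F^2,\qquad \Phi=\rho\tr(\hW^\top HG^{-1}\hW).
\end{equation}
The number $\Phi$ is the optimal value of ridge regression with penalty $\rho$. The last term rewards large entries, and we use it to pay for the middle term.

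Split the rows into ordered blocks $B_1,\dots,B_T$ and put $F_t=B_{t+1}\cup\dots\cup B_T$. Define a strictly block lower triangular matrix $A$ and a block diagonal matrix $S$ by
\[
A_{F_tB_t}=-(G_{F_tF_t})^{-1}G_{F_tB_t},\qquad S_{B_tB_t}=G_{B_tB_t}+G_{B_tF_t}A_{F_tB_t}.
\]
Block elimination gives $(I+A)^\top G(I+A)=S$.

For $\gamma\in(0,1)$, define $\tau(\gamma)$ and $q(\gamma)$ by
\[
\E\big[Z^2\mathbf 1\{|Z|>\tau(\gamma)\}\big]=\gamma,\qquad q(\gamma)=\PP(|Z|>\tau(\gamma)).
\]
Thus the largest fraction $q(\gamma)$ of the entries of a long Gaussian vector carries a fraction $\gamma$ of its energy. Let $P_k$ keep the $k$ entries of largest magnitude and set the others to zero. We write $W_i$ for row $i$ of $W$.

\begin{algorithm}[h]
\caption{One sweep with amplification}\label{alg:sweep}
\begin{algorithmic}[1]
\Require $H$, $\hW$, penalty $\rho$, blocks $B_1,\dots,B_T$, fractions $\gamma_1,\dots,\gamma_n\in(0,1)$
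\State $U\gets V$
\For{$t=1,\dots,T$}
\State $W_i\gets\gamma_i^{-1}P_{\lfloor q(\gamma_i)m\rfloor}(U_i)$ for each $i\in B_t$
\State $U_{F_t}\gets U_{F_t}+A_{F_tB_t}(W_{B_t}-U_{B_t})$
\EndFor
\end{algorithmic}
\end{algorithm}

At termination let $\Xi=W-U$. Then $U=V+A\Xi$, so $W-V=(I+A)\Xi$ and the middle term of \eqref{eq:split} is $\tr(\Xi^\top S\Xi)$. Since $\langle U_i,W_i\rangle=\gamma_i|W_i|^2$, we also have $|\Xi_i|^2-(1-\gamma_i)|W_i|^2=-\langle U_i,\Xi_i\rangle$. Hence
\begin{equation}\label{eq:identity}
nm\,\cL(W)=\Phi-\sum_i\frac{\rho}{1-\gamma_i}\langle U_i,\Xi_i\rangle+\tr(\Xi^\top Y\Xi),\qquad Y=S-\Diag\Big(\frac\rho{1-\gamma_i}\Big).
\end{equation}
The natural choice $\gamma_i=1-\rho/S_{ii}$ removes the diagonal of $Y$. The inner product $\langle U_i,\Xi_i\rangle$ vanishes when the kept entries carry a fraction $\gamma_i$ of the energy of $U_i$. The difficulty is that $U_i$ depends nonlinearly on all earlier decisions, and $H$ supplies no randomness. Appendix~\ref{app:sweep} shows that most rows nevertheless remain nearly Gaussian, which gives the following theorem.

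\begin{thm}\label{thm:sweep}
Fix $\rho>0$, $T$ and $c>0$. Let $H$ be deterministic and bounded. Suppose that the blocks and the fractions $\gamma_i\in[c,1-c]$ are deterministic, and that $A$ and $Y$ are diffuse. Then the output of Algorithm~\ref{alg:sweep} has density at most $\frac1n\sum_iq(\gamma_i)$, and
\[
\E\,\cL(W)=\frac\rho n\tr H(H+\rho I)^{-1}+o(1).
\]
\end{thm}

\textbf{Computational cost.} One factorization serves all columns, so the sweep takes $O(n^3+n^2m)$ arithmetic operations. This is the order of the setup and a single iteration of ALPS. The same factorization yields the quantities $\|A\|_4$ and $\|Y\|_4$ in the hypothesis.

\subsection{Refining the weights for unbounded spectra}

To handle large eigenvalues, we run the sweep on a bounded version of $H$ and then refit a small set of dense rows. A further refit on the whole support, as in ALPS, can only lower the error.

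\begin{algorithm}[h]
\caption{\textit{RAPS}}\label{alg:raps}
\begin{algorithmic}[1]
\Require $H$, $\hW$, density $p$, penalty $\rho$, level $\bar\theta$, one fraction for each of $T$ blocks
\Repeat
\State Put each row $i$ in an independent uniform block, and let $\gamma_i$ be the fraction of that block.
\State Draw $\cS\subseteq[n]$ with probability proportional to $\det(H_{\cS\cS}/\bar\theta)$.
\Until{$|\cS|+\sum_iq(\gamma_i)\le pn$}
\State Obtain $W$ from Algorithm~\ref{alg:sweep} with Hessian $\widetilde H=\bar\theta H(H+\bar\theta I)^{-1}$.
\State $W_\cS\gets W_\cS+(H_{\cS\cS})^{-1}H_{\cS,:}(\hW-W)$
\end{algorithmic}
\end{algorithm}

For a spectrum $\nu$, define the degrees of freedom, the ridge value and the log-determinant per row:
\[
\delta(\rho)=\int\frac{\lambda}{\lambda+\rho}\,d\nu,\qquad \cE(\rho)=\rho\,\delta(\rho),\qquad J(\rho)=\int\log\Big(1+\frac\lambda\rho\Big)d\nu .
\]
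For $x\in(0,1)$, let $y(x)\in(0,x)$ be the unique solution of
\begin{equation}\label{eq:fixed}
y=\delta(\theta),\qquad\theta=\rho\,\frac{1-y}{x-y},
\end{equation}
and set
\[
\cP(\rho)=\int_0^1q\big(y(x)/x\big)\,dx .
\]
Our main result, proved in Appendix~\ref{app:main}, says that density $\cP(\rho)$ suffices for error $\cE(\rho)$.

\begin{thm}\label{thm:main}
Let $H$ be deterministic and incoherent with spectrum $\nu$. Let $\rho>0$ and $p>\cP(\rho)$. With parameters that depend only on $(\nu,\rho,p)$, and for large $n$, Algorithm~\ref{alg:raps} takes $O(n^3+n^2m)$ operations in expectation and returns a feasible point of \eqref{eq:problem} with
\[
\limsup_{n\to\infty}\E\,\cL(W)\le\cE(\rho).
\]
Moreover, for every $M\ge1$ with $MJ(\rho)<1$,
\begin{equation}\label{eq:sparse}
\cP(\rho)\le\frac{J(\rho)}{2\log\big(1/(MJ(\rho))\big)}+J(M\rho).
\end{equation}
\end{thm}

\textbf{The effective penalty.} In \eqref{eq:fixed}, $x$ is the fraction of rows not yet visited. Ridge regression on those rows has the same degrees of freedom as ridge regression on all rows with penalty $\theta$. This penalty rises from $\rho$ to infinity during the sweep, in analogy with the increasing schedule of ALPS. We obtain \eqref{eq:sparse} by adding up the nonzeros spent on each increase. For the spectra considered below, it shows that a small density $p$ reaches $\cE(\rho)$ when $J(\rho)\sim2p\log(1/p)$.

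\section{Optimality Results}

This section compares \textit{RAPS} with the exact optimum of \eqref{eq:problem} and with magnitude pruning. A \emph{method} is any rule, possibly randomized and computationally unbounded, that returns a feasible point. The proofs are in Appendices~\ref{app:lower} and~\ref{app:cor}.

\subsection{Lower bounds on the reconstruction error}

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H$. Let $h$ be the binary entropy in nats, and $\log_+=\max(\log,0)$.

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $H$ be arbitrary, $p\le1/2$, $\theta>0$ and $\eta\in(0,1)$. If
\[
\frac1n\sum_i\min\{\log_+(\lambda_i/\theta),\log(1/\eta)\}\ge2h(p)+2p\log(1/\eta),
\]
then every method has $\E\,\cL(W)\ge\frac{1-\eta}n\sum_i\min(\lambda_i,\theta)$.
\item[(b)] Let $H$ have Haar eigenvectors and deterministic eigenvalues with limiting law $\nu$, where $J(\rho)<\infty$. Let $\hw\sim N(0,I_n)$ be independent of $H$. Suppose that $p\le e^{-2}$, $M\ge\max\{20,\log(1/p)\}$ and
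\[
J(\rho)-J(M\rho)>2p\log(1/p)+18p\log M .
\]
Then, with probability tending to one, every $w$ with $\|w\|_0\le pn$ satisfies $\frac1n(w-\hw)^\top H(w-\hw)\ge\cE(\rho)-o(1)$.
\item[(c)] Let $H$ be arbitrary. Keeping the $\lfloor pnm\rfloor$ largest entries of $\hW$ and refitting exactly on that support gives
\[
\E\,\cL(W)\ge(v_p-o(1))\,\frac1n\sum_{i>\lceil pn\rceil}\lambda_i,
\]
where $v_p=\E[Z^2\mid|Z|\le\tau]$ and $\PP(|Z|>\tau)=p$.
\end{enumerate}
\end{thm}

\subsection{Highly sparse layers}

For $a>1$, let $\nu_a$ be the limiting law of the power-law spectrum $\lambda_i=(n/i)^a$, whose condition number is $n^a$. Put
\[
\mathcal D(p)=\Big(\frac2a\,p\log\frac1p\Big)^{1-a},\qquad c_a=\frac a{a-1},\qquad C_a=\Big(\frac{\pi/a}{\sin(\pi/a)}\Big)^a .
\]

\begin{cor}\label{cor:power}
Suppose that the eigenvalue distribution of $H$ converges weakly to $\nu_a$. As $n\to\infty$ and then $p\to0$, the error $\E\,\cL(W)$ satisfies the following.
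\begin{enumerate}
\item[(i)] If $H$ is incoherent, \textit{RAPS} has error at most $(C_a+o(1))\mathcal D(p)$.
\item[(ii)] For every $H$, every method has error at least $(c_a-o(1))\mathcal D(p)$.
\item[(iii)] If $H$ has Haar eigenvectors, then with probability tending to one over $H$, every method has error at least $(C_a-o(1))\mathcal D(p)$. Thus (i) is sharp.
\item[(iv)] For every $H$ there is an orthonormal basis in which $H$ is block diagonal and \textit{RAPS}, applied to the diagonal blocks, has error at most $(c_a+o(1))\mathcal D(p)$. Thus (ii) is sharp.
\item[(v)] For every $H$, magnitude pruning with exact refitting has error at least $(1-o(1))p^{1-a}/(a-1)$.
\end{enumerate}
\end{cor}

By (i) and (ii), \textit{RAPS} is within a factor $C_a/c_a+o(1)$ of the expected optimum on each incoherent Hessian, using no extra nonzeros. This ratio is $\pi^2/8$ at $a=2$. Numerically, its maximum over $a>1$ is about $1.254$. By (v), the magnitude support loses a factor of order at least $\log^{a-1}(1/p)$. The gain from optimizing the support, observed in \cite{alps}, is therefore unbounded in this model.

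For a flat spectrum the upper and lower bounds meet without any change of basis.

\begin{cor}\label{cor:flat}
Let $H$ be any orthogonal projection such that $H-\alpha I$ is diffuse, and fix $D\in(0,1)$. As $n\to\infty$ and then $\alpha\to0$, the least density at which some method has error at most $\alpha D$ is
\[
(1+o(1))\,\frac{\alpha\log(1/D)}{2\log(1/\alpha)},
\]
and \textit{RAPS} attains it.
\end{cor}

\subsection{Moderate sparsity}

Take an incoherent projection of rank $n/2$ and $\rho=0.1$. The ridge value is $1/11$ of the error of the zero matrix, and numerical integration gives $\cP(\rho)\approx0.23$. At $77\%$ sparsity, \textit{RAPS} therefore has relative error about $0.09$. By Theorem~\ref{thm:lower}(c), magnitude pruning with exact refitting has relative error at least about $0.21$. Determinantal row sampling needs density $5/11$ to reach relative error $1/11$.

\section{Conclusion}

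For Gaussian weights and incoherent Hessians, one sweep attains the ridge value at an explicit density. For power-law and flat spectra, this is optimal or nearly optimal at high sparsity, regardless of the condition number. The results are asymptotic, and our upper and lower bounds do not meet at a fixed density. We have not tested \textit{RAPS} on trained models, and we prove nothing about the output of ALPS itself. Natural next steps are $N{:}M$ patterns, quantization, and weights that are correlated with the Hessian.

\begin{thebibliography}{99}\small
\bibitem{af} G. Anderson and B. Farrell. Asymptotically liberating sequences of random unitary matrices. \emph{Adv. Math.}, 2014.
\bibitem{as} K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. arXiv:2204.08274, 2022.
\bibitem{chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 2009.
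\bibitem{dkm} M. Derezi\'nski, R. Khanna and M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. \emph{NeurIPS}, 2020.
\bibitem{dls} R. Dudeja, Y. M. Lu and S. Sen. Universality of approximate message passing with semirandom matrices. \emph{Ann. Probab.}, 2023.
\bibitem{sparsegpt} E. Frantar and D. Alistarh. SparseGPT: massive language models can be accurately pruned in one-shot. \emph{ICML}, 2023.
\bibitem{han} S. Han, J. Pool, J. Tran and W. Dally. Learning both weights and connections for efficient neural networks. \emph{NeurIPS}, 2015.
\bibitem{hop} A. Harbuzova, O. Ordentlich and Y. Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790, 2026.
\bibitem{obs} B. Hassibi and D. Stork. Second order derivatives for network pruning: Optimal Brain Surgeon. \emph{NeurIPS}, 1992.
\bibitem{hkpv} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag. Determinantal processes and independence. \emph{Probab. Surveys}, 2006.
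\bibitem{koyuncu} E. Koyuncu. Theoretical guarantees for one-shot magnitude pruning and compute-adaptive early exit. arXiv:2609.12337, 2026.
\bibitem{lmw} H. Lin, V. Mirrokni and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem{oamp} J. Ma and L. Ping. Orthogonal AMP. \emph{IEEE Access}, 2017.
\bibitem{alps} X. Meng, K. Behdin, H. Wang and R. Mazumder. ALPS: improved optimization for highly sparse one-shot pruning for large language models. arXiv:2406.07831, 2024.
\bibitem{nook} Y. Nakanishi-Ohno, T. Obuchi, M. Okada and Y. Kabashima. Sparse approximation based on a random overcomplete basis. arXiv:1510.02189, 2015.
\bibitem{natarajan} B. K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.}, 1995.
\bibitem{npr} I. Nourdin, G. Peccati and G. Reinert. Second order Poincar\'e inequalities and CLTs on Wiener space. \emph{J. Funct. Anal.}, 2009.
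\bibitem{rv} G. Reeves and R. Venkataramanan. Lossy compression via sparse regression codes: generalized construction and finite-length bounds. arXiv:2608.14494, 2026.
\bibitem{wanda} M. Sun, Z. Liu, A. Bair and J. Z. Kolter. A simple and effective pruning approach for large language models. \emph{ICLR}, 2024.
\bibitem{vst} R. Venkataramanan, T. Sarkar and S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. \emph{IEEE Trans. Inform. Theory}, 2014.
\bibitem{voiculescu} D. Voiculescu. Multiplication of certain non-commuting random variables. \emph{J. Operator Theory}, 1987.
\bibitem{wzf} T. Wang, X. Zhong and Z. Fan. Universality of approximate message passing algorithms and tensor networks. \emph{Ann. Appl. Probab.}, 2024.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:sweep}}\label{app:sweep}

Constants $C$ do not depend on $n$ or $m$. We write $\cW_r$ for the Wasserstein distance of order $r$, $\mu_z$ for the empirical law of the entries of $z$, and $\circ$ for the entrywise product.

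Sums of diffuse matrices are diffuse, and so are their products with bounded diagonal matrices. We also use
\begin{equation}\label{eq:l4}
\|Y\|_4^4\le\|Y\|^2\|Y\|_F^2\le n\|Y\|^4 .
\end{equation}
In particular, a bounded matrix with $\E\|Y\|_F^2=o(n)$ is diffuse.

The proof rests on three lemmas, which are proved in the subsections below.

\begin{lemma}\label{lem:product}
Fix $\ell$, and let $Y_0,\dots,Y_\ell$ be deterministic and diffuse. Let $g$ be a standard Gaussian vector and $D_r=\Diag(d_r(g))$. Suppose that each $d_r$ is $C^1$, with $\|d_r\|_\infty\le C$, Jacobian $\|\nabla d_r\|\le C$ and $\E d_r=0$. Then $Y_0D_1Y_1\cdots D_\ell Y_\ell$ is diffuse.
\end{lemma}

\begin{lemma}\label{lem:clt}
Let $Q$ be deterministic and bounded. Let $A$ be deterministic, diffuse and strictly block lower triangular with a fixed number $T$ of blocks. For $g\sim N(0,I_n)$ define
\[
u=Qg+A\xi,\qquad\xi_i=\psi_i(u_i),\qquad\sigma_i^2=\E u_i^2 .
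\]
Suppose that each $\psi_i$ is odd and $C^2$, with $|\psi_i'|,|\psi_i''|\le C$ and $\E\psi_i'(\sigma_iZ)=0$. Then
\begin{enumerate}
\item[(i)] $\sum_i\cW_2^2(u_i,\sigma_iZ)=o(n)$;
\item[(ii)] $\E\,\xi^\top Y\xi=o(n)$ for every deterministic diffuse $Y$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:smooth}
For each $\eps\in(0,1)$ there are constants $C_\eps,m_0$ and smooth odd functions $\psi=\psi_{\eps,\gamma,\sigma}$, for $\gamma\in[c,1-c]$ and $\sigma\ge0$, with
\[
|\psi'|,|\psi''|\le C_\eps,\qquad|\psi(u)|\le C(|u|+\sigma),\qquad\E\psi'(\sigma Z)=0 .
\]
For $m\ge m_0$, $k=\lfloor q(\gamma)m\rfloor$ and all $z,\tilde z\in\mathbb R^m$, they satisfy
\[
\tfrac1m\big|\gamma^{-1}P_k(z)-z-\psi(\tilde z)\big|^2\le C\eps(1+\sigma^2)+C_\eps\Delta,\qquad\Delta=\tfrac1m|z-\tilde z|^2+\cW_2^2(\mu_{\tilde z},\sigma Z).
\]
Here $C$ depends only on $c$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
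The density bound is immediate, and $\E\Phi=m\rho\tr HG^{-1}$. It remains to show that the last two terms of \eqref{eq:identity} have expectation $o(nm)$.

Fix $\eps_1,\dots,\eps_T\in(0,1)$. Define a smooth sweep, one block at a time, by
\[
\widetilde U=V+A\widetilde\Xi,\qquad\widetilde\Xi_{ij}=\psi_i(\widetilde U_{ij}),\qquad\psi_i=\psi_{\eps_t,\gamma_i,\sigma_i}\quad(i\in B_t).
\]
Here $\sigma_i^2=\E\widetilde U_{ij}^2$ is determined by the earlier blocks. The columns are independent copies of the system in Lemma~\ref{lem:clt}, with $Q=G^{-1}H$.

We have $|\Xi_i|\le C|U_i|$ and $\E\widetilde\Xi_{ij}^2\le C\sigma_i^2$. By induction over the blocks, each of $U,\Xi,\widetilde U,\widetilde\Xi$ has expected squared Frobenius norm at most $Cnm$, with $C$ independent of the $\eps_t$.

Gaussian integration by parts gives $\E[\sigma_iZ\psi_i(\sigma_iZ)]=0$. The $\psi_i$ are uniformly Lipschitz, so Lemma~\ref{lem:clt} yields
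\begin{equation}\label{eq:surrogate}
\sum_i\big|\E\langle\widetilde U_i,\widetilde\Xi_i\rangle\big|=o(nm),\qquad\E\tr(\widetilde\Xi^\top Y\widetilde\Xi)=o(nm).
\end{equation}

Each $\widetilde U_{ij}$ is a centered Lipschitz function of a Gaussian vector, so the fourth moments are bounded uniformly in $i$ and $n$. Since $m\to\infty$, the expected $\cW_2^2$ distance between $\mu_{\widetilde U_i}$ and the law of $\widetilde U_{i1}$ tends to zero uniformly in $i$. Lemma~\ref{lem:clt}(i) then gives $\sum_i\E\cW_2^2(\mu_{\widetilde U_i},\sigma_iZ)=o(n)$.

Let $b_t=\limsup\frac1{nm}\E\|\Xi_{B_t}-\widetilde\Xi_{B_t}\|_F^2$. Apply Lemma~\ref{lem:smooth} with $z=U_i$ and $\tilde z=\widetilde U_i$, and use $U-\widetilde U=A(\Xi-\widetilde\Xi)$. This gives
\[
b_t\le C\eps_t+C\,C_{\eps_t}\sum_{s<t}b_s .
\]
Choosing $\eps_T$ first, then $\eps_{T-1}$, and so on, makes $\sum_tb_t$ arbitrarily small.

The last two terms of \eqref{eq:identity} form a bounded quadratic form in $(U,\Xi)$. By Cauchy--Schwarz, replacing $(U,\Xi)$ with $(\widetilde U,\widetilde\Xi)$ changes its expectation by at most $Cnm\big((\sum_tb_t)^{1/2}+o(1)\big)$. Together with \eqref{eq:surrogate}, this proves the theorem.
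\end{proof}

\subsection{Proof of Lemma~\ref{lem:product}}

We use two standard facts about $C^1$ Lipschitz functions of $g$. The Gaussian Poincar\'e inequality gives $\E|f-\E f|^r\le C\E|\nabla f|^r$ for $r=2,4$. The Gaussian covariance identity is
\begin{equation}\label{eq:cov}
\operatorname{Cov}(f_1,f_2)=\E\langle\nabla f_1(g'),\nabla f_2(g)\rangle,\qquad g'=sg+\sqrt{1-s^2}\,g'',
\end{equation}
where $g''$ is an independent copy of $g$, and $s$ is independent and uniform on $[0,1]$.

\begin{proof}
We use induction on $\ell$, the case $\ell=0$ being the hypothesis. Write $\Pi^{a,b}=Y_aD_{a+1}\cdots D_bY_b$ and $\Pi=\Pi^{0,\ell}$. Then
\[
\nabla\Pi_{ij}=\sum_{r=1}^\ell\sum_l\Pi^{0,r-1}_{il}\,\Pi^{r,\ell}_{lj}\,\nabla d_{r,l},
\qquad
|\nabla\Pi_{ij}|^2\le C\sum_r\big[(\Pi^{0,r-1})^{\circ2}(\Pi^{r,\ell})^{\circ2}\big]_{ij}.
\]
The matrix $(\Pi^{r,\ell})^{\circ2}$ has bounded row and column sums, so it is bounded. The Poincar\'e inequality and the induction hypothesis give
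\[
\E\|\Pi-\E\Pi\|_4^4\le C\sum_r\E\|(\Pi^{0,r-1})^{\circ2}\|_F^2=C\sum_r\E\|\Pi^{0,r-1}\|_4^4=o(n).
\]

For the mean, apply \eqref{eq:cov} to the centered variable $d_{1,i}$ and to $\Pi^{1,\ell}_{ij}$. With the bounded matrices $K_r=\nabla d_1(g')\nabla d_r(g)^\top$, we get
\[
\E\Pi=Y_0\sum_{r=2}^\ell\E\big[(\Pi^{1,r-1}\circ K_r)\,\Pi^{r,\ell}\big].
\]
By Cauchy--Schwarz and \eqref{eq:l4}, $\|\Pi^{1,r-1}\circ K_r\|_F\le Cn^{1/4}\|\Pi^{1,r-1}\|_4$. The induction hypothesis now gives $\|\E\Pi\|_F=o(\sqrt n)$, so $\E\Pi$ is diffuse as well.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clt}}

The second-order Poincar\'e inequality \cite{chatterjee,npr} states that a $C^2$ function $f(g)$ with mean $0$ and variance $1$ satisfies
\[
\cW_1(f,Z)\le C(\E\|\nabla^2f\|^4)^{1/4}(\E|\nabla f|^4)^{1/4}.
\]

\begin{proof}
Both $u$ and $\xi$ are odd functions of $g$, so they are centered. Let $D=\Diag(\psi_i'(u_i))$. Since $(AD)^T$, the $T$th power of $AD$, is zero, the matrices
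\[
R=\nabla u=(I-AD)^{-1}Q,\qquad N=(I-AD)^{-1}A=\sum_{r<T}A(DA)^r
\]
are bounded. Differentiating once more gives
\begin{equation}\label{eq:hess}
\nabla^2u_i=R^\top\Diag\big(N_{il}\psi_l''(u_l)\big)_lR,\qquad\text{so}\qquad\|\nabla^2u_i\|^4\le C\sum_lN_{il}^4 .
\end{equation}

(i) We use induction over the blocks. Suppose that the claim holds for the sum over the blocks before $B_t$. Since $|\E D_{ll}|\le C\cW_2(u_l,\sigma_lZ)$, the sum of $(\E D_{ll})^2$ over those blocks is $o(n)$. The rows of $N$ indexed by $B_t$ involve only those entries of $D$. Centering these entries therefore changes the rows by $o(\sqrt n)$ in Frobenius norm.

Put $\epsilon_i=(\E\|\nabla^2u_i\|^4)^{1/4}$. By Lemma~\ref{lem:product}, \eqref{eq:l4} and \eqref{eq:hess}, we have $\sum_{i\in B_t}\epsilon_i^4=o(n)$. The second-order inequality, applied to $u_i/\sigma_i$ when $\sigma_i>0$, gives
\[
\cW_1(u_i,\sigma_iZ)\le\min\{2\sigma_i,\,C\epsilon_i/\sigma_i\}\le C\epsilon_i^{1/2}.
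\]
The fourth moments are bounded, so H\"older's inequality gives $\cW_2^2\le C\cW_1^{2/3}$. This proves the claim for $B_t$.

(ii) Let $v=Y\xi$. Formula \eqref{eq:hess} holds for $v_i$ with $N$ replaced by $Y+YDN$. By (i), $\|\E D\|_F^2=o(n)$, so Lemma~\ref{lem:product} shows that $Y+YDN$ is diffuse. By \eqref{eq:cov},
\[
\E\xi_iv_i=\E\big[\psi_i'(u_i(g'))\,\Gamma_i\big],\qquad\Gamma_i=\langle\nabla u_i(g'),\nabla v_i(g)\rangle .
\]
Both factors are bounded. Given $s$, the first has mean $\E D_{ii}$. By the Poincar\'e inequality in $(g,g'')$, the second has conditional variance at most $C\omega_i^2$, where $\omega_i^2=\E\|\nabla^2u_i\|^2+\E\|\nabla^2v_i\|^2$. Hence
\[
\sum_i|\E\xi_iv_i|\le C\sum_i(|\E D_{ii}|+\omega_i)=o(n).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
If $\sigma^2<\eps$, take $\psi=0$. The left side is then at most $C|z|^2/m\le C(\sigma^2+\Delta)$.

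Otherwise, let $\chi_\gamma(u)=\gamma^{-1}u\mathbf 1\{|u|>\tau(\gamma)\}-u$. This is an odd function, it is the sum of a linear function and a bounded one, and $\E[Z\chi_\gamma(Z)]=0$. For $\eta\in(0,1)$, define
\[
\chi_{\gamma,\eta}(u)=\E\chi_\gamma\big(\sqrt{1-\eta}\,u+\sqrt\eta\,Z\big).
\]
This function is smooth and odd, its first two derivatives are bounded uniformly in $\gamma$, and $|\chi_{\gamma,\eta}(u)|\le C(|u|+1)$. Also $\E\chi_{\gamma,\eta}'(Z)=\sqrt{1-\eta}\,\E[Z\chi_\gamma(Z)]=0$.

The functions $\chi_\gamma$ form a compact subset of Gaussian $L^2$. We can therefore fix $\eta$ with $\E(\chi_\gamma(Z)-\chi_{\gamma,\eta}(Z))^2\le\eps/2$ for all $\gamma$. Set $\psi(u)=\sigma\chi_{\gamma,\eta}(u/\sigma)$.

We show that the left side is at most $\eps\sigma^2+C_\eps\Delta$. By homogeneity, take $\sigma=1$. Consider any sequence along which $m\to\infty$, $\Delta\to0$ and $\gamma$ converges. The empirical law of the pairs $(z_j,\tilde z_j)$ converges in $\cW_2$ to that of $(Z,Z)$, and the $k$th largest $|z_j|$ converges to $\tau(\gamma)$. Since $Z$ has no atoms, the left side converges to $\E(\chi_\gamma(Z)-\chi_{\gamma,\eta}(Z))^2\le\eps/2$.

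Hence there are $m_0$ and $\Delta_0>0$ such that the left side is at most $\eps$ whenever $m\ge m_0$ and $\Delta\le\Delta_0$. It is always at most $C(1+\Delta)$, which covers the case $\Delta>\Delta_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The following lemma, proved at the end of this section, verifies the hypotheses of Theorem~\ref{thm:sweep}.

\begin{lemma}\label{lem:blocks}
Let $H$ be bounded and incoherent with spectrum $\nu$. Assign the rows independently and uniformly to $T$ blocks, with coordinate projections $I_1,\dots,I_T$. Then there are constants $s_t>\rho$ such that $A$ and $S-\sum_ts_tI_t$ are diffuse. They satisfy $s_T=\rho+\int\lambda\,d\nu$ and, for $t<T$,
\[
1-\rho/s_t=y(x)/x\quad\text{at }x=1-t/T .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The matrix $\widetilde H$ is bounded and incoherent. We mark its spectral quantities with a tilde. Since $\tilde\delta\le\delta$, and $\delta(\theta)$ in \eqref{eq:fixed} decreases with $y$, we have $\tilde y\le y$.

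Give block $t$ the fraction $1-\rho/s_t$, with $s_t$ from Lemma~\ref{lem:blocks} for $\widetilde H$. We first ignore the test on line~4. Every subsequence has a further subsequence along which $\|A\|_4^4+\|Y\|_4^4=o(n)$ almost surely. Apply Theorem~\ref{thm:sweep} conditionally on the blocks. The conditional expected error is bounded by a constant. By dominated convergence, the expected error of line~5, measured with $\widetilde H$, tends to $\rho\tilde\delta(\rho)\le\cE(\rho)$.

For $\cS\subseteq[n]$, let $H^\cS=H-H_{:,\cS}(H_{\cS\cS})^+H_{\cS,:}$. If a column has residual $r$ before line~6, its error afterwards is $r^\top H^\cS r$. We use two known facts about the determinantal sample on line~3. First, $\E H^\cS=\widetilde H$ \cite{dkm}. Second, $|\cS|$ has the law of a sum of independent Bernoulli variables with means $\lambda_i/(\lambda_i+\bar\theta)$ \cite{hkpv}. The sample is independent of $r$, so the final expected error equals that of line~5 measured with $\widetilde H$.

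The quantity $\frac1n(|\cS|+\sum_iq(\gamma_i))$ converges in probability to a limit that is at most
\[
\delta(\bar\theta)+\frac1T+\frac1T\sum_{j=1}^{T-1}q\Big(\frac{y(j/T)}{j/T}\Big).
\]
This is less than $p$ for large constants $\bar\theta$ and $T$. The test on line~4 then passes with probability $1-o(1)$, and conditioning on it multiplies the expected error by at most $1+o(1)$. One sample $\cS$ can be drawn in $O(n^3)$ operations by conditioning on one index at a time. This proves the first claim.

For \eqref{eq:sparse}, parametrize \eqref{eq:fixed} by $\theta\in(\rho,\infty)$. Then $1-x=(1-\delta(\theta))(1-\rho/\theta)$, so $x$ decreases from $1$ to $0$. The product $\theta x=\rho+(\theta-\rho)\delta(\theta)$ increases, so $|dx|/x\le d\theta/\theta$ and $x\ge\rho/\theta$. With $\gamma=\delta(\theta)/x$, we obtain
\[
\cP(\rho)\le\int_\rho^\infty\frac{q(\gamma)}\gamma\,\delta(\theta)\,\frac{d\theta}\theta,\qquad\text{while}\qquad J(\rho)=\int_\rho^\infty\delta(\theta)\,\frac{d\theta}\theta .
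\]
By definition, $q(\gamma)/\gamma\le\min\{1,\tau(\gamma)^{-2}\}$. In terms of chi-squared variables, $\gamma=\PP(\chi^2_3>\tau^2)\ge\PP(\chi_2^2>\tau^2)=e^{-\tau^2/2}$, so $\tau^2\ge2\log(1/\gamma)$. For $\theta\le M\rho$ we have $\gamma\le M\delta(\rho)\le MJ(\rho)$. Splitting the integral at $M\rho$ gives \eqref{eq:sparse}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:blocks}}

\begin{proof}
Let $\mathcal B$ consist of the matrices $\sum_tc_tI_t$ with constant coefficients. Call such a matrix centered if $\sum_tc_t=0$. Consider a word
\begin{equation}\label{eq:word}
D_0Y_0D_1Y_1\cdots D_\ell Y_\ell D_{\ell+1},\qquad Y_r=H^{j_r}-\Big(\int\lambda^{j_r}d\nu\Big)I,
\end{equation}
where all $D_r\in\mathcal B$ and $D_1,\dots,D_\ell$ are centered.

Generate the block of row $i$ from a Gaussian variable $g_i$. Then $(D_r)_{ii}$ is a step function of $g_i$. Approximate the centered step functions in Gaussian $L^2$ by centered smooth Lipschitz functions with the same uniform bound. The expected squared Frobenius norm of the change in \eqref{eq:word} is an arbitrarily small multiple of $n$. By Lemma~\ref{lem:product} and \eqref{eq:l4}, the word is diffuse.

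A monomial $D_0H^{j_0}D_1\cdots H^{j_\ell}D_{\ell+1}$ differs from a word \eqref{eq:word} by a combination of shorter monomials. By induction, every noncommutative polynomial in $H,I_1,\dots,I_T$ is an element of $\mathcal B$ plus a diffuse matrix. The coefficients $c_t$ are the limits of the block averages of the diagonal. By \eqref{eq:l4}, this form is therefore preserved under operator-norm limits that are uniform in $n$.

Let $F=F_t$, with coordinate projection $I_F$. Padded with zeros, $(G_{FF})^{-1}$ equals $I_F(I_FHI_F+\rho I)^{-1}I_F$, which is such a limit of polynomials. So $A$ and $S$ have the stated form. The coefficients of $A$ vanish because its diagonal is zero. The formula for $s_T$ follows from $S_{B_TB_T}=G_{B_TB_T}$.

Now let $t<T$ and $x=1-t/T$. A diffuse matrix has expected trace $o(n)$, so the result on \eqref{eq:word} shows that $H$ and $I_F$ are asymptotically free. Put
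\[
K=I_FHI_F(I_FHI_F+\rho I)^{-1},\qquad y=\lim\tfrac1n\E\tr K\in(0,x).
\]
The $S$-transform of a law $\mu$ is $(1+z)/z$ times the inverse function of $z\mapsto\int\frac{z\lambda}{1-z\lambda}d\mu$. It is multiplicative for free variables with nonzero means \cite{voiculescu}, and it equals $(1+z)/(x+z)$ for a projection of trace $x$. At $z=-y$ this gives \eqref{eq:fixed} for large $\rho$. Both sides of $y=\delta(\theta)$ are real-analytic in $\rho>0$, so $y=y(x)$ for every $\rho$.

By symmetry among the blocks of $F$, the matrix $K-(y/x)I_F$ is diffuse. Let
\[
\beta_i=1-\rho\big[(G_{F\cup i,F\cup i})^{-1}\big]_{ii}.
\]
This variable is independent of the block of row $i$. It equals $K_{ii}$ when $i\in F$, and $1-\rho/S_{ii}$ when $i\in B_t$. Hence both $\sum_i\E|\beta_i-y/x|$ and $\sum_i\E|\beta_i-(1-\rho/s_t)|$ are $o(n)$, and the two constants agree.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

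A column $\hw$ pruned to support $\cS$ has error at least $\hw^\top H^\cS\hw$, with equality after exact refitting. The matrix $H-H^\cS$ is positive semidefinite and has rank at most $|\cS|$.

\begin{proof}[Proof of (a)]
Pick a uniformly random column. Then $\hw\sim N(0,I_n)$, and the chosen support has $\E|\cS|\le pn$. Define
\[
K=\theta I-(1-\eta)\min(H,\theta),\qquad M_\cS=(H^\cS+K)/\theta,\qquad r(\cS)=p^{|\cS|}(1-p)^{n-|\cS|}.
\]
We have $K\succeq\eta\theta I$ and $H+K\succeq\max(H,\theta)$. By interlacing,
\[
\log\det M_\cS\ge\sum_{i>|\cS|}\log_+\frac{\lambda_i}\theta-|\cS|\log\frac1\eta\ge\sum_i\min\Big\{\log_+\frac{\lambda_i}\theta,\log\frac1\eta\Big\}-2|\cS|\log\frac1\eta .
\]
The hypothesis therefore gives $\E\log\det M_\cS\ge2nh(p)\ge-2\E\log r(\cS)$.

For each fixed $\cS$, the variable $L_\cS=(\det M_\cS)^{1/2}\exp(-\hw^\top(M_\cS-I)\hw/2)$ has mean one. The weights $r$ sum to one, so the chosen support satisfies $\E[r(\cS)L_\cS]\le1$. Jensen's inequality gives
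\[
\E\,\hw^\top M_\cS\hw\ge n+\E\log\det M_\cS+2\E\log r(\cS)\ge n .
\]
Hence $\E\,\hw^\top H^\cS\hw\ge\theta n-\tr K=(1-\eta)\sum_i\min(\lambda_i,\theta)$.
\end{proof}

\begin{proof}[Proof of (b)]
Write $H=O^\top\Lambda O$ and condition on $z=O\hw$, which is independent of $O$. Put
\[
b=\Lambda z,\qquad\beta=b^\top(\Lambda+\rho I)^{-1}b,\qquad N=\Lambda-bb^\top/\beta .
\]
The ridge value is $z^\top\Lambda z-\beta$, and $\frac1n(z^\top\Lambda z-\beta)\to\cE(\rho)$ in probability. If $w$ has smaller error than this, then $v=Ow$ satisfies
\[
v^\top\Lambda v<2v^\top b-\beta\le(v^\top b)^2/\beta,
\]
so $v^\top Nv<0$. By Cauchy--Schwarz, $N\succeq-\rho I$. By interlacing, the $n-1$ largest eigenvalues of $N$ are at least $\lambda_2,\dots,\lambda_n$.

Let $k=\lfloor pn\rfloor$ and $L=\log(1/p)$. By the hypothesis, for large $n$ there are numbers $0\le\mu_i\le\min(\lambda_i/\rho,M)$ with
\[
\Sigma:=\sum_{i\ge2}\log(1+\mu_i)=k(2L+18\log M).
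\]
Then $\Sigma\le kM^2$ and $\sum_i\mu_i\le2M\Sigma\le2kM^3$.

Fix a support of size $k$. The corresponding vectors $v$ form a uniformly random $k$-dimensional subspace. In an eigenbasis of $N$, represent it as the range of a standard Gaussian matrix with rows $g_1,\dots,g_n\in\mathbb R^k$. Let $\Gamma$ have rows $\sqrt{\mu_i}\,g_i$ for $i\ge2$. If the subspace contains a vector with $v^\top Nv<0$, then $|\Gamma c|<|g_1|$ for some unit vector $c$.

The Chevet--Gordon inequality gives $\E\|\Gamma\|\le(\sum_i\mu_i)^{1/2}+\sqrt{Mk}$. By Gaussian concentration, outside an event of probability $2e^{-2kL}$ we have $\|\Gamma\|\le M^2\sqrt k$ and $|g_1|\le M\sqrt k$. Take an $M^{-4}$-net of the unit sphere with at most $M^{5k}$ points. The net point $c'$ nearest to $c$ then satisfies $|\Gamma c'|^2\le|g_1|^2+k$.

For a fixed $c'$ and $s=1-1/M$, Chernoff's bound gives
\[
\PP\big(|\Gamma c'|^2\le|g_1|^2+k\big)\le e^{sk/2}(1-s)^{-k/2}\prod_{i\ge2}(1+s\mu_i)^{-1/2}\le(eM)^{k/2}e^{-s\Sigma/2}.
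\]
Here $s\Sigma/2\ge k(L-1+8\log M)$. There are at most $e^{k(L+1+o(1))}$ supports. The total failure probability is therefore at most
\[
2e^{-k(L-1-o(1))}+e^{k(2.5+o(1)-2.5\log M)},
\]
which tends to zero.
\end{proof}

\begin{proof}[Proof of (c)]
Given the mask, the pruned entries are exchangeable and have independent uniform signs. Their second-moment matrix is therefore $vI$. The number $v$ does not depend on the mask and tends to $v_p$.

The matrix $H^\cS$ vanishes on the rows and columns in $\cS$. So a column with support $\cS$ has conditional expected error $v\tr H^\cS\ge v\sum_{i>|\cS|}\lambda_i$. This tail sum is convex and nonincreasing in $|\cS|$, and the average support size is at most $pn$. Jensen's inequality completes the proof.
\end{proof}

\section{Proofs of the corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:power}}

\begin{proof}
The law $\nu_a$ is that of $x^{-a}$ for $x$ uniform on $(0,1)$. As $\rho\to\infty$,
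\[
\delta(\rho)=\int_0^1\frac{dx}{1+\rho x^a}\sim(C_a/\rho)^{1/a},\qquad J(\rho)\sim a\,\delta(\rho),\qquad\cE(\rho)\sim C_a\big(J(\rho)/a\big)^{1-a}.
\]
Let $L=\log(1/p)$ and $x_0=2pL/a$, so that $\mathcal D(p)=x_0^{1-a}$. Below, $\eps>0$ is fixed and is sent to zero last.

(i) Choose $\rho$ with $J(\rho)=(1-\eps)2pL$, and take $M=L^{2a}$. Then $J(M\rho)=o(p)$, and \eqref{eq:sparse} gives $\cP(\rho)<p$ for small $p$. Apply Theorem~\ref{thm:main}.

(ii) Apply Theorem~\ref{thm:lower}(a) with $\eta=1/L$ and $\theta=x_1^{-a}$, where $x_1=(1+\eps)x_0$. The left side of its hypothesis tends to $ax_1(1-\eta^{1/a})$, and the right side is $(1+o(1))ax_0$. So the hypothesis holds for small $p$. The claim follows from $\int\min(\lambda,\theta)\,d\nu_a\sim c_ax_1^{1-a}$.

(iii) For fixed $s>0$, apply Theorem~\ref{thm:lower}(b) at density $sp$ with $M=\log(1/(sp))$. It shows that, with probability tending to one, every approximation of a given column with at most $spn$ nonzeros has error at least $n(C_a-o(1))\mathcal D(p)s^{1-a}$.

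Use this for the finitely many multiples $s$ of $\eps$ up to $c_a+\eps$, together with the tangent bound $s^{1-a}\ge a-(a-1)s$. For every $s\ge0$, a column with $spn$ nonzeros then has error at least
\[
n(C_a-o(1))\,\mathcal D(p)\,\big(a-(a-1)(s+\eps)\big).
\]
For $s>c_a$ this holds because the bound is negative. By Markov's inequality, the failure probability given $H$ tends to zero for all $H$ outside a set of vanishing probability. The average of $s$ over the columns is at most $1$, so averaging gives (iii).

(iv) Index the eigenvectors by their quantile $x\in(0,1]$. Set $\theta=x_0^{-a}$, and fix an integer $r>a$. For $j=1,\dots,r-1$, form a subspace from the eigenvectors with $x\in((j-1)x_0/r,\,jx_0/r]$ and an equal share of those with $x>1/2$. Give each subspace an orthonormal basis in which $H$ is incoherent; a typical Haar basis will do. Set the weights along all remaining eigenvectors to zero. The weights are still i.i.d.\ Gaussian in the new basis.

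On subspace $j$, use the penalty defined by $1/\rho_j=1/\theta-(jx_0/r)^a$. Then $\rho_j\ge\theta$, and every eigenvalue $\lambda$ in the $j$th band satisfies
\[
\frac{\rho_j\lambda}{\rho_j+\lambda}\le\frac\theta{1-a/r},\qquad\log(1+\lambda/\rho_j)\le\log(\lambda/\theta).
\]
The eigenvalues with $x>1/2$ add $O(1)$ to the error and $O(1/\theta)=o(x_0)$ to the log-determinant. The log-determinants of the subspaces, weighted by relative dimension, thus sum to at most $(1+o(1))ax_0$.

Each subspace has relative dimension at least $1/(2r)$, so its own value of $J$ is $O(rx_0)$. Apply \eqref{eq:sparse} to each subspace with $M=L^{2a}$. The second terms contribute at most $J(M\theta)=o(p)$ in total, so the total density is at most $(1+o(1))p$. By Theorem~\ref{thm:main}, the total error is at most
\[
\frac{x_0\theta}{1-a/r}+\int_{(1-1/r)x_0}^1x^{-a}\,dx .
\]
Let $p\to0$ and then $r\to\infty$. This gives $(c_a+o(1))\mathcal D(p)$. Rescaling $p$ by $1-o(1)$ restores the exact budget.

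(v) This follows from Theorem~\ref{thm:lower}(c), since $v_p\to1$ and $\int_p^1x^{-a}dx\sim p^{1-a}/(a-1)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:flat}}

\begin{proof}
Every function of a projection is affine in it, so $H$ is incoherent, with mass $\alpha$ at $1$ and the rest at $0$. For $\rho=D/(1-D)$ we have
\[
\cE(\rho)=\alpha D,\qquad J(\rho)=\alpha\log(1/D),\qquad J(M\rho)\le\alpha/(M\rho).
\]
Theorem~\ref{thm:main} with $M=\log^2(1/\alpha)$ gives the upper bound.

For the lower bound, take $\eta=1/\log(1/\alpha)$ and $\theta=D/(1-2\eta)$. If $p$ is at most $1-\eps$ times the stated density, the hypothesis of Theorem~\ref{thm:lower}(a) holds for small $\alpha$ and large $n$. The limiting error is then at least $(1-\eta)\alpha\theta>\alpha D$.
\end{proof}

\end{document}
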